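# The Possible Gaps between Capacity and Two Rate Regions for the Cognitive Radio Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-user discrete memoryless channels we determine, up to arbitrarily small error, which three sets can occur together as the capacity region without cognition, the Rini–Tuninetti–Devroye (RTD) region, and the capacity region 𝒞 of the cognitive radio channel (CRC). We do the same for the region proposed by Hodtani. In this approximate sense, (i) the RTD region can be any rate region between an explicit region Φ(𝒞) and 𝒞, and no other; (ii) the Hodtani region can be any rate region between Φ(𝒞) and the bounding rectangle of 𝒞, and no other, so it is not always achievable; and (iii) in either case the capacity region without cognition can independently be any subregion of 𝒞 with the same maximal cognitive rate. In particular, a code that ignores cognition can exceed both regions by a factor arbitrarily close to two, and no code can exceed them by more than two.

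## I. INTRODUCTION

A cognitive radio shares a channel with a licensed user and adapts to that user's transmission. The cognitive radio channel (CRC) of [3] models this as an interference channel (IC) whose second transmitter knows the first message in advance.

Inner bounds for the CRC combine Han–Kobayashi (HK) rate splitting [2] with superposition and binning. The RTD region [4] contains the bounds that preceded it and is the standard general inner bound. Hodtani [1] proposed a region with three kinds of correction terms added to the HK inequalities, and argued that results for the IC can be derived from the study of the CRC. The recent counterexample [8] to the optimality of Marton's broadcast region implies that the RTD region is not always the capacity region, but the gap certified there is of order 10⁻⁶ nats.

This paper asks how far these regions can be from capacity, and how much the CRC regions of a channel say about its IC capacity region. We answer both questions by finding the closure of the set of all triples (IC capacity region, rate region, CRC capacity region), for the RTD region and for the Hodtani region. Exact worst-case losses for weighted sums and along rays follow as special cases. The results concern finite alphabets of unrestricted size, and our examples have very large alphabets.

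Section II fixes definitions and Section III recalls earlier work. Section IV states four theorems, Section V draws their corollaries, and Section VI concludes. The proofs are in the appendices.

## II. DEFINITIONS

All random variables are finite, logarithms are to base 2, and $X=(X_1,X_2)$. Auxiliary variables are always conditionally independent of the outputs given $X$.

**The IC and the CRC**

A memoryless channel $p(y_1y_2|x_1x_2)$ carries independent uniform messages $M_1,M_2$ to the receivers $RX_1,RX_2$. The primary codeword is a function of $M_1$. The second codeword is a function of $M_2$ in the IC, and of $(M_1,M_2)$ in the CRC. The capacity regions under vanishing average error are $\mathcal C_{IC}$ and $\mathcal C_{CRC}$. In a *Z channel*, the law of $Y_1$ depends only on $x_1$.

**Regions**

A *region* is a nonempty compact convex subset of $\mathbb R_+^2$ that is closed under decreasing a coordinate. Its support function is $h_{\mathcal A}(\mu)=\max_{R\in\mathcal A}\mu\cdot R$, for $\mu\in\mathbb R_+^2$. Its *height* is $h_{\mathcal A}(0,1)$, and $\mathrm{Box}(\mathcal A)=[0,h_{\mathcal A}(1,0)]\times[0,h_{\mathcal A}(0,1)]$.

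Two regions are *η-close* if their support functions differ by at most $\eta$ whenever $\mu_1+\mu_2=1$. This is Hausdorff distance in the maximum norm. The *$l$-letter extension* of a rate region is its value on $l$ parallel copies of the channel, divided by $l$.

**The region Φ(𝒞)**

For a region $\mathcal C$, let $\Phi(\mathcal C)$ consist of the pairs $(S+T,R_2)$ with $S,T,R_2\ge0$ such that

$$(T,R_2)\in\theta\,\mathcal C,\qquad (S,T)\in(1-\theta)\,\mathcal C\qquad\text{for some }\theta\in[0,1].\tag{1}$$

Appendix A shows that this is a region, with

$$h_{\Phi(\mathcal C)}(\mu)=\min_{0\le\lambda\le\min(\mu_1,\mu_2)}\ \max\{h_{\mathcal C}(\mu_1-\lambda,\mu_2),\ h_{\mathcal C}(\mu_1,\lambda)\}.\tag{2}$$

Taking $T=0$ shows that $\Phi(\mathcal C)$ contains the time-sharing triangle of $\mathcal C$, and hence $\frac12\mathrm{Box}(\mathcal C)$.

## III. RELATED WORKS

**For the IC and the broadcast channel**

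Nair, Xia and Yazdanpanah [9] showed that the HK region can be smaller than its two-letter extension. Huang, Liu and Liu [8] proved the same for Marton's region [7]. Theirs is the closest result to ours, since the RTD region lies in Marton's region when $X_1$ is constant. Salek and Smith [10] characterize broadcast capacity with auxiliaries of unbounded cardinality.

**For the CRC**

We write the RTD region with user 1 as the primary user.

**Theorem 1** ([4], Theorem V.1). Take any law of $(W_1,W_2,U_1,U_2,X_1,X_2)$ and put $\Delta_0=I(W_2;X_1|W_1)$. The pair $(T_1+S_{1a}+S_{1b},\ T_2+S_2)$ is achievable for the CRC if these five rates and $\Delta_1,\Delta_2$ are nonnegative and satisfy

$$\begin{aligned}
\Delta_2&\ge I(U_2;X_1|W_1W_2),&&\text{(3-1)}\\
\Delta_1+\Delta_2&\ge I(U_2;X_1U_1|W_1W_2),&&\text{(3-2)}\\
T_1+T_2+S_{1a}+S_{1b}+\Delta_1&\le I(Y_1;U_1X_1W_1W_2),&&\text{(3-3)}\\
T_2+S_{1a}+S_{1b}+\Delta_1&\le I(Y_1;U_1X_1W_2|W_1),&&\text{(3-4)}\\
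S_{1a}+S_{1b}+\Delta_1&\le I(Y_1;U_1X_1|W_1W_2)+\Delta_0,&&\text{(3-5)}\\
T_2+S_{1b}+\Delta_1&\le I(Y_1;U_1W_2|W_1X_1),&&\text{(3-6)}\\
S_{1b}+\Delta_1&\le I(Y_1;U_1|W_1W_2X_1),&&\text{(3-7)}\\
T_1+T_2+S_2+\Delta_0+\Delta_2&\le I(Y_2;U_2W_1W_2),&&\text{(3-8)}\\
T_2+S_2+\Delta_0+\Delta_2&\le I(Y_2;U_2W_2|W_1),&&\text{(3-9)}\\
S_2+\Delta_2&\le I(Y_2;U_2|W_1W_2).&&\text{(3-10)}
\end{aligned}$$

**Proof.** See [4].

Let $\mathcal R_{RTD}$ be the closed convex hull of these pairs.

The region of [1, Theorem 3] uses an arbitrary law of $(Q,W_1,U_1,W_2,U_2)$. The variables $W_1,U_1,W_2,U_2$ carry nonnegative rates $T_1,S_1,T_2,S_2$. We generate $X_1$ from $(Q,W_1,U_1)$, as the encoder of [1] does, and let $X_2$ depend on all the auxiliaries and on $X_1$, as equation (2) of [1] permits. Put

$$\delta(W_1)=0,\quad\delta(U_1)=I(U_1;W_1|Q),\quad\delta(W_2)=I(W_2;U_1W_1|Q),\quad\delta(U_2)=I(U_2;U_1W_1W_2|Q),$$

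$$\tau_1=\delta(U_1)+\delta(W_2),\qquad\tau_2=I(U_2;W_2|Q)+I(W_1;U_2W_2|Q).$$

With $\mathcal D_i=\{U_i,W_1,W_2\}$, the fourteen inequalities of [1] are

$$\sum_{E\in\mathcal E}\big(\mathrm{rate}(E)+\delta(E)\big)\le\tau_i+I(Y_i;\mathcal E\,|\,\mathcal D_i\setminus\mathcal E,Q),\qquad\emptyset\ne\mathcal E\subseteq\mathcal D_i,\quad i=1,2.\tag{4}$$

Let $\mathcal R_{Hod}$ be the closure of the resulting pairs $(S_1+T_1,S_2+T_2)$.

Two special cases are also relevant. For Z channels with a noiseless primary link, superposition with Gel'fand–Pinsker binning is optimal [5]. For Gaussian channels, time sharing is within a factor of two of capacity [6].

## IV. MAIN RESULTS

We first find a part of the capacity region that the RTD region always attains, and show that nothing more can be guaranteed. We then simplify the Hodtani region and settle the same question for it.

**The range of the RTD region**

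**Theorem 2.** Every discrete memoryless CRC satisfies $\Phi(\mathcal C_{CRC})\subseteq\mathcal R_{RTD}$.

**Proof.** See Appendix A.

**Theorem 3.** For regions $\mathcal I,\mathcal R,\mathcal C$, the following are equivalent.

(a) For every $\eta>0$, some discrete memoryless channel has $\mathcal C_{IC},\mathcal R_{RTD},\mathcal C_{CRC}$ η-close to $\mathcal I,\mathcal R,\mathcal C$, respectively.

(b) $\mathcal I\subseteq\mathcal C$, these two regions have the same height, and

$$\Phi(\mathcal C)\subseteq\mathcal R\subseteq\mathcal C.\tag{5}$$

Given (b), $\eta$ and an integer $L$, the channel can be chosen so that the $l$-letter extensions of both $\mathcal R_{RTD}$ and $\mathcal R_{Hod}$ are η-close to $\mathcal R$ for all $l\le L$. If $\mathcal I=\mathcal C$, it can also be chosen to be a Z channel.

**Proof.** See Appendices C and D.

**Interpretation of Theorems 2 and 3.** In (1), $T$ is the common part of the primary message and $S$ is its private part. For a fraction $\theta$ of the time, $RX_1$ collects the common part while $RX_2$ collects its own message. For the rest, $RX_2$ collects the common part while $RX_1$ collects the private part. The common rate is therefore paid for twice. Theorem 3 says that this is exactly the worst-case loss, for every shape of capacity region.

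**Simplified description and range of the Hodtani region**

**Theorem 4.** $\mathcal R_{Hod}$ is the closure of the nonnegative pairs satisfying

$$\begin{aligned}
R_1&\le I(X;Y_1),&&\text{(6-1)}\\
R_2&\le I(U;Y_2|V)-I(U;X_1|V),&&\text{(6-2)}\\
R_1+R_2&\le I(X;Y_1|V)+I(UV;Y_2)-I(U;X_1|V)&&\text{(6-3)}
\end{aligned}$$

for some $p(v,u,x_1,x_2)$. Moreover, $\mathcal R_{RTD}\subseteq\mathcal R_{Hod}\subseteq\mathrm{Box}(\mathcal C_{CRC})$.

**Proof.** See Appendix B.

**Theorem 5.** The equivalence of (a) and (b) in Theorem 3 also holds with $\mathcal R_{Hod}$ in place of $\mathcal R_{RTD}$ and with (5) replaced by

$$\Phi(\mathcal C)\subseteq\mathcal R\subseteq\mathrm{Box}(\mathcal C).$$

**Proof.** See Appendices C and D.

**Remark.** The proofs use several known ideas. Theorem 2 takes the auxiliaries of the Körner–Marton outer bound [7] and mixes them as in randomized time division [11]. The channel uses bilinear two-source rank condensers [13], the counting argument of Kővári, Sós and Turán [14], and universal hashing [15]. Its code uses the low degree of products of Reed–Solomon codewords, as in [16]. Algebraic codes were used against interference with three receivers in [17], and rarely delivered symbols from a large alphabet appear in [8].

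## V. COROLLARIES OF THE THEOREMS

For a rectangle with sides $r_1,r_2>0$, (1) gives

$$\Phi([0,r_1]\times[0,r_2])=\Big\{R\ge0:\ R_1\le r_1,\ \ \frac{R_1}{r_1+r_2}+\frac{R_2}{r_2}\le1\Big\}.\tag{7}$$

**Corollary 1.** For every $\eta\in(0,1)$ there is a Z channel, with single-user capacities $C_1,C_2>0$, such that $(1-\eta)(C_1,C_2)$ is achievable without cognition, while all points of $\mathcal R_{RTD}$ and $\mathcal R_{Hod}$ satisfy
$$R_1/C_1+R_2/C_2\le1+\eta.$$

To see this, apply Theorem 3 with $\mathcal I=\mathcal C$ a rectangle with $r_2/r_1$ small, and $\mathcal R=\Phi(\mathcal C)$. Both regions can thus be improved by a factor approaching two, which Theorem 2 shows is the limit. At primary rate $(1-\eta)C_1$ they give the cognitive user at most $2\eta C_2$, although $(1-\eta)C_2$ is achievable. The inner bound of [5] satisfies (6), so its optimality does not extend to noisy primary links.

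**Corollary 2.** For either region, the infimum over channels of the fraction of capacity attained along the ray $R_1=\kappa R_2$, $0<\kappa<\infty$, is $(1+\kappa)/(1+2\kappa)$. For the weighted sum $wR_1+R_2$ it is

$$\frac1{2-w}\quad\text{if }0<w\le\frac{3-\sqrt5}2,\qquad\qquad1-\frac1{(1+\sqrt w)^2}\quad\text{if }w\ge\frac{3-\sqrt5}2.$$

Since $\Phi$ is monotone, Theorems 2–4 reduce both claims to rectangles. The first then follows from (7). For the second, scale to $r=(1-x,x)$. The relative loss is $(1-x)\min(w,x)/(w(1-x)+x)$, which is largest at $x=\min\{w,\sqrt w/(1+\sqrt w)\}$.

**Corollary 3.** If $\mathcal C_{CRC}$ is a time-sharing triangle, the RTD region is optimal. Every other region $\mathcal C$ is a limit of capacity regions along which the RTD gap stays bounded away from zero.

The first claim follows from Theorem 2. For the second, let $\mu$ consist of the reciprocals of the two intercepts of $\mathcal C$. Every maximizer of $\mu\cdot R$ has two positive coordinates. Any $0<\lambda<\min(\mu_1,\mu_2)$ in (2) therefore gives $h_{\Phi(\mathcal C)}(\mu)<h_{\mathcal C}(\mu)$, and Theorem 3 applies.

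**Corollary 4.** The achievability claim of [1, Theorem 3] is false. The region can exceed capacity by a factor of two, and by no more.

Let $Y_1=Y_2=X_2$ be binary, so that achievable pairs satisfy $R_1+R_2\le1$. Let $X_2$ and $J$ be independent fair bits. Put $W_1=J$ and $W_2=(J,X_2)$, and let $Q,U_1,U_2$ be constant. Each inequality in (4) then bounds its rate sum by 1, so $S_1=S_2=1$, $T_1=T_2=0$ is allowed. Here $X_2$ is a function of $W_2$, so the example also fits the narrower encoder in Appendix A of [1]. Finally, $\mathrm{Box}(\mathcal C)\subseteq2\mathcal C$.

**Corollary 5.** Over channels whose alphabets have at most $M$ letters, the largest amount by which the sum capacity exceeds the sum rate of either region is $\Theta(\log M)$ as $M\to\infty$.

The sum capacity is at most $2\log M$. For the lower bound, take the block of Appendix C with $K=20$, $q$ a power of two and $r_1=r_2=\log q$. Its alphabets have size $q^{O(1)}$. Inequality (6-2) forces $I(U;X_1|V)\le\log q$. Lemma 2, averaged over $V$, then gives a number $\theta$ with
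$$R_1\le\log q,\qquad R_2\le(\theta+0.2)\log q,\qquad R_1+R_2\le(2.1-\theta)\log q.$$
Hence $R_1+R_2\le1.65\log q$, whereas Lemma 1 achieves $1.9\log q-o(1)$.

## VI. CONCLUSION

Up to closure, Theorems 3 and 5 list every way in which the RTD region or the Hodtani region can sit relative to the two capacity regions. For a given channel, these CRC regions constrain the IC capacity region only through inclusion in $\mathcal C_{CRC}$ and equality of heights. We have not determined which triples occur exactly, or how large the gaps can be for small alphabets or Gaussian channels.

## APPENDIX A

**Proof of (2)**

The set $\mathcal K=\{(\theta r,(1-\theta)r'):r,r'\in\mathcal C,\ \theta\in[0,1]\}$ is compact, convex and closed downward. By (1), $\Phi(\mathcal C)$ is therefore a region. It consists of the points $(\beta_1+\min(\alpha_1,\beta_2),\alpha_2)$ with $(\alpha,\beta)\in\mathcal K$. Thus

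$$h_{\Phi(\mathcal C)}(\mu)=\max_{(\alpha,\beta)\in\mathcal K}\ \min_{0\le\lambda\le\mu_1}\big[(\mu_1-\lambda)\alpha_1+\mu_2\alpha_2+\mu_1\beta_1+\lambda\beta_2\big].$$

The minimax theorem gives (2) with $\lambda\in[0,\mu_1]$. A value $\lambda>\mu_2$ gives at least $h_{\mathcal C}(\mu)$, which is the value at $\lambda=0$, so it may be omitted. ∎

**Proof of Theorem 2**

To a code of length $n$ associate the pair $r_i=I(M_i;Y_i^n)/n$. By Fano's inequality, such pairs dominate every point of $\mathcal C_{CRC}$ up to arbitrarily small error. Take two codes, with pairs $r$ and $r'$. Put $\bar\theta=1-\theta$ and $T=\min(\theta r_1,\bar\theta r_2')$. It suffices to show that $(T+\bar\theta r_1',\theta r_2)\in\mathcal R_{RTD}$.

For either code, let $t$ be a uniform time index, let $X,Y_1,Y_2$ be the letters at time $t$, and put $Y^-=Y_1^{t-1}$ and $Y^+=Y_{2,t+1}^n$.

*First code.* Set $W_1=(M_1,t)$, $W_2=(Y^-,Y^+)$ and $U_2=X_2$, with $U_1$ constant. Then $X_1$ is a function of $W_1$. By the Csiszár sum identity [12],
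$$\gamma:=I(Y^+;Y_1|M_1,t,Y^-)=I(Y^-;Y_2|M_1,t,Y^+).$$
We have $r_1=I(M_1;Y_1|t,Y^-)$. Memorylessness and the independence of the messages give
$$\gamma+I(U_2;Y_2|W_1W_2)=I(X_2Y^-;Y_2|M_1,t,Y^+)\ge I(M_2;Y_2|M_1,t,Y^+)\ge r_2.$$
By the chain rule,

$$\begin{aligned}&I(W_1W_2;Y_1)\ge r_1+\gamma,&&I(W_2;Y_1|W_1)\ge\gamma,\\&I(U_2W_2;Y_2|W_1)\ge r_2,&&I(U_2;Y_2|W_1W_2)\ge r_2-\gamma.\end{aligned}\tag{8}$$

*Second code.* Set $W_1=(M_2,t,Y^-,Y^+)$ and $U_1=X_2$, with $W_2,U_2$ constant. Put
$$\gamma':=I(Y^+;Y_1|M_2,t,Y^-)=I(Y^-;Y_2|M_2,t,Y^+).$$
Now $r_2'=I(M_2;Y_2|t,Y^+)$, and $\gamma'+I(X;Y_1|W_1)=I(XY^+;Y_1|M_2,t,Y^-)\ge r_1'$. Hence

$$I(W_1;Y_2)\ge r_2'+\gamma',\qquad I(X;Y_1|W_1)\ge r_1'-\gamma',\qquad I(X;Y_1)\ge r_1'.\tag{9}$$

*Mixture.* Replace $\gamma$ by $\min(\gamma,r_2)$ and $\gamma'$ by $\min(\gamma',r_1')$. This preserves (8) and (9). Mix the two laws with weights $\theta,\bar\theta$, and include the mixing flag in $W_1$. Then $\Delta_0$ and the right sides of (3-1) and (3-2) vanish. Every other right side in (3) is at least the weighted average of its values under the two laws. Choose $\Delta_1=\Delta_2=S_{1b}=0$ and

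$$T_1=T+\bar\theta\gamma',\qquad S_{1a}=\bar\theta(r_1'-\gamma'),\qquad T_2=\theta\gamma,\qquad S_2=\theta(r_2-\gamma).$$

By (8) and (9), inequality (3-3) follows from $T\le\theta r_1$, and (3-8) follows from $T\le\bar\theta r_2'$. The other inequalities follow term by term. ∎

Inequalities (8) and (9) also give the Körner–Marton bound, which we need later. For $\mu_1\ge\mu_2$,

$$h_{\mathcal C_{CRC}}(\mu)\le\sup_{p(v,x)}\big[\mu_1I(V;Y_1)+\mu_2I(X;Y_2|V)\big].\tag{10}$$

For $\mu_2\ge\mu_1$ the same holds with the indices exchanged.

## APPENDIX B

**Proof of Theorem 4**

Put $V=(Q,W_1)$ and $U=(U_2,W_2)$. The chain rule gives $\delta(W_2)+\delta(U_2)-\tau_2=I(U;U_1|V)$. The four inequalities of (4) with $\{U_i,W_2\}\subseteq\mathcal E$ are therefore

$$\begin{aligned}S_1+T_2&\le I(U_1W_2;Y_1|V),&R_1+T_2&\le I(U_1W_1W_2;Y_1|Q),\\R_2&\le I(U;Y_2|V)-I(U;U_1|V),&T_1+R_2&\le I(UW_1;Y_2|Q)-I(U;U_1|V).\end{aligned}\tag{11}$$

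By data processing, $I(U;U_1|V)\ge I(U;X_1|V)$. The second inequality now gives (6-1), the third gives (6-2), and the sum of the first and fourth gives (6-3).

Conversely, suppose that (6) holds. Write $X_2$ as a function of $(V,U,X_1,\Lambda)$, with $\Lambda$ independent of $(V,U,X_1)$. Let $J$ be independent of all these variables, let $Q$ be constant, and set
$$W_1=(V,J),\qquad U_1=(X_1,\Lambda,J),\qquad W_2=(U,J),\qquad U_2=J.$$
Take $T_2=0$, $S_2=R_2$, $S_1=\min\{R_1,I(X;Y_1|V)\}$ and $T_1=R_1-S_1$. The first two right sides in (11) equal $I(X;Y_1|V)$ and $I(X;Y_1)$, and the subtracted term equals $I(U;X_1|V)$. So (11) follows from (6).

Including $J$ adds $2H(J)$ to each $\tau_i$, and $H(J)$ to each of $\delta(U_1),\delta(W_2),\delta(U_2)$. It changes no other term of (4). Each of the remaining ten inequalities thus gains slack at least $H(J)$, and holds once $H(J)$ is large. This proves the description (6).

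For a point of Theorem 1, put $V=W_1$ and $U=(U_2,W_2)$. By (3-1), $\Delta_0+\Delta_2\ge I(U;X_1|V)$. Then (3-3) gives (6-1), (3-9) gives (6-2), and (3-4) plus (3-8) gives (6-3). The set $\mathcal R_{Hod}$ is closed, and it is convex because of $Q$, so it contains $\mathcal R_{RTD}$.

Finally, $(\max I(X;Y_1),0)\in\mathcal C_{CRC}$, since both transmitters know $M_1$. The right side of (6-2) is at most
$$I(U;Y_2|VX_1)\le C_2:=\max_{x_1}\max_{p(x_2)}I(X_2;Y_2|X_1=x_1).$$
The pair $(0,C_2)$ is achieved by fixing $x_1$. Hence $\mathcal R_{Hod}\subseteq\mathrm{Box}(\mathcal C_{CRC})$. ∎

## APPENDIX C

**The algebraic block**

In this channel, each layer of the cognitive input is masked by a bilinear function of the primary input and the earlier layers. In one channel use the masks have high entropy unless one of these arguments has low entropy. Along Reed–Solomon codewords they have a small entropy rate.

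Fix an integer $K\ge8$, a prime power $q$, and $r_1,r_2\in[0,\log q]$. For $1\le j\le K$ put
$$N=K^{6K},\qquad k_j=N/K^{3j},\qquad m_j=k_j/K,\qquad s_j=2N/m_j.$$
Then $\sum_jk_j\le N$. For $j<K$ we have $m_j=K^2k_{j+1}$ and $m_j^2\ge4N$, so $s_j\le m_j/2$.

The primary input is $A\in\mathbb F_q^N$. The cognitive input is $B=(B_1,\dots,B_K)$, with $B_j\in\mathbb F_q^{k_j}$. Write $B^j=(B_1,\dots,B_j)$.

For $j<K$, choose a bilinear map $f_j:\mathbb F_q^N\times\mathbb F_q^{k_1+\dots+k_j}\to\mathbb F_q^{m_j}$ that does not vanish identically on any product of two $s_j$-dimensional subspaces. Such a map exists: there are fewer than $q^{2Ns_j}$ such products, and a uniformly random bilinear map vanishes on a given one with probability $q^{-m_js_j^2}=q^{-2Ns_j}$. Define
$$Z_j=f_j(A,B^j),\qquad P_{j+1}=(B^j,Z_j),$$
and let $P_1$ be the empty vector. The outputs are as follows.

- With probability $\epsilon_0=r_1/(N\log q)$, $Y_1=A$. Otherwise $Y_1$ is the erasure symbol $e$.
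- For each $j$, with probability $\epsilon_j=r_2/(Kk_j\log q)$, $Y_2=(j,G_j,D_j)$. Here $G_j$ is a uniformly random matrix and $D_j=B_j+G_jP_j$. With the remaining probability $Y_2=e$.

All these random choices are independent of the inputs. In particular, $I(AB;Y_i)\le r_i$ for every input law.

**Lemma 1.** Let $\zeta=2N(\log q)/\sqrt q$. The rates $(r_1-\zeta)^+$ and $(r_2-(r_1+r_2)/K-\zeta)^+$ are simultaneously achievable without cognition.

**Proof.** Index $q$ channel uses by $\mathbb F_q$, and write the resulting sequences in boldface. Put $d_j=\lceil q\epsilon_j\rceil$ for $0\le j\le K$. Let each coordinate of $\mathbf A$ be the evaluation of a uniform polynomial of degree less than $d_0$. Let each coordinate of $\mathbf B_j$ be the evaluation of a uniform polynomial of degree less than $d_j$. All the polynomials are independent. Independent random codes over these super-letters achieve $I(\mathbf A;\mathbf Y_1)/q$ and $I(\mathbf B;\mathbf Y_2)/q$.

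Let $n_0$ count the unerased outputs at $RX_1$, and let $n_j$ count the outputs of type $j$ at $RX_2$. Each is binomial with mean $q\epsilon_j$, so
$$\mathbb E\min(d_j,n_j)\ge q\epsilon_j-\mathbb E|n_j-q\epsilon_j|\ge q\epsilon_j-\sqrt q.$$
A uniform polynomial of degree less than $d$ has entropy $\min(d,n)\log q$ on $n$ distinct points. Hence $I(\mathbf A;\mathbf Y_1)\ge qr_1-N\sqrt q\log q$.

Let $\Theta$ list the types and matrices seen at $RX_2$. Expand $H(\mathbf Y_2|\Theta)$ by type, and condition the $j$-th term further on $\mathbf A,\mathbf B_1,\dots,\mathbf B_{j-1}$. This fixes $\mathbf P_j$ and all outputs of earlier types. Therefore
$$H(\mathbf Y_2|\Theta)\ge\sum_{j=1}^Kk_j(q\epsilon_j-\sqrt q)\log q\ge qr_2-N\sqrt q\log q.$$

Since $\epsilon_1\le\dots\le\epsilon_K$ and $f_j$ is bilinear, each coordinate of $\mathbf Z_j$ is the evaluation of a polynomial of degree at most $q(\epsilon_0+\epsilon_j)$. Thus
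$$H(\mathbf Y_2|\Theta,\mathbf B)\le\sum_{j<K}m_j(q\epsilon_0+q\epsilon_j+1)\log q\le\frac{q(r_1+r_2)}K+N\log q.$$
Subtracting the last two displays proves the lemma. ∎

**Lemma 2.** For every law of $(U,A,B)$ there is $\theta\in[0,1]$ such that

$$I(AB;Y_1)\le r_1\Big(1-\theta+\frac2K\Big),\qquad I(U;Y_2)\le r_2\Big(\theta+\frac3K+\frac{I(U;A)}{K\log q}\Big).$$

**Proof.** Write $\iota=I(U;A)$. Call a value of $A$ *rare* if its probability is at most $q^{-N/K}$. Call a value of $B^j$ *rare* if its probability is at most $q^{-m_j}$.

Let $\theta$ be the probability that $A$ is not rare. At most $q^{N/K}$ values of $A$ are not rare, so $H(A)\le1+(1-\theta+1/K)N\log q$. Since $I(AB;Y_1)=\epsilon_0H(A)$, the first bound follows.

For the second bound, define the events
$$\mathcal B_j=\{B^j\text{ is rare}\},\qquad\mathcal P_j=\{p(P_j|U)\ge q^{-k_j}\}.$$
Because $m_j$ decreases, $\mathcal B_1\subseteq\dots\subseteq\mathcal B_K$.

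*Step 1: a layer is useful only when both events occur.* We show that

$$I(U;D_j|G_j)\le\big(\Pr(\mathcal B_j\cap\mathcal P_j)+1/K\big)k_j\log q+\iota+5.\tag{12}$$

Let $F=0$ on $\mathcal P_j^c$, let $F=1$ on $\mathcal P_j\setminus\mathcal B_j$, and let $F=2$ otherwise. Then $I(U;D_j|G_j)\le\log3+I(U;D_j|G_jF)$. We bound the contribution of each value of $F$.

For $F=0$, put $\pi_u=\Pr(F=0|U=u)$. Given $U=u$ and $F=0$, two independent copies of $(B_j,P_j)$ have equal $P_j$ with probability at most $q^{-k_j}/\pi_u$. If their $P_j$ differ, they give equal $D_j$ with probability $q^{-k_j}$ over a common $G_j$. Shannon entropy is at least collision entropy, so Jensen's inequality gives
$$H(D_j|G_j,U=u,F=0)\ge k_j\log q-\log(1+1/\pi_u).$$
The contribution is therefore at most $\sum_up(u)\pi_u\log(1+1/\pi_u)\le1$.

For $F=1$, the vector $B^j$ takes at most $q^{m_j}$ values, and $D_j$ is a function of $(A,B^j,G_j)$. The contribution is at most $I(U;A|F)+m_j\log q\le\iota+\log3+m_j\log q$.

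For $F=2$, the contribution is at most $\Pr(F=2)k_j\log q$. Since $1+2\log3<5$, this proves (12).

*Step 2: rare inputs make the next mask unpredictable.* For $j<K$ let $\mathcal F_j=\{A\text{ is rare}\}\cap\mathcal B_j\cap\mathcal P_{j+1}$. We show that

$$\Pr(\mathcal F_j)\le\frac{\iota+1}{k_{j+1}\log q}.\tag{13}$$

Write $s=s_j$, $m=m_j$ and $k=k_{j+1}$. For a fixed vector $a$, let
$$g(a)=\Pr\big(B^j\text{ is rare and }Z_j=f_j(a,B^j)\big),$$
and let $g(a|u)$ be the same probability given $U=u$.

Draw $s$ independent copies of $(B^j,Z_j)$. Let $E_a$ be the event that all of them satisfy the condition defining $g(a)$, and that their first components are linearly independent. The rare vectors in a subspace of dimension less than $s$ have total probability at most $q^{s-m}$. Drawing the copies one at a time gives
$$\Pr(E_a)\ge\big((g(a)-q^{s-m})^+\big)^s.$$

Now fix the copies, with linearly independent first components. By the choice of $f_j$, the vectors $a$ that solve all $s$ equations lie in an affine subspace of dimension less than $s$. The rare ones among them have total probability at most $q^{s-N/K}$. Hence $\sum_{a\text{ rare}}p(a)\Pr(E_a)\le q^{s-N/K}$. Hölder's inequality gives

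$$\sum_{a\text{ rare}}p(a)g(a)\le q^{s-m}+q^{1-N/(Ks)}\le q^{-K^2k/2}+q^{1-Kk/2}\le q^{-2k}.$$

Let $\Omega=\{(a,u):a\text{ is rare},\ g(a|u)\ge q^{-k}\}$. By Markov's inequality, $\Omega$ has probability at most $q^{-k}$ under $p(a)p(u)$. On $\mathcal F_j$, the realized value of $(B^j,Z_j)$ alone contributes at least $q^{-k}$ to $g(A|U)$, so $(A,U)\in\Omega$. Data processing for relative entropy gives
$$\iota\ge\Pr((A,U)\in\Omega)\,k\log q-1,$$
which proves (13).

*Step 3: counting useful layers.* Suppose that $A$ is rare and that $\mathcal B_i\cap\mathcal P_i$ holds for two indices $i$, the larger being $j+1$. Then $\mathcal B_j$ holds by nesting, so $\mathcal F_j$ holds. Consequently
$$\frac1K\sum_j\Pr(\mathcal B_j\cap\mathcal P_j)\le\theta+\frac1K+\sum_{j<K}\Pr(\mathcal F_j).$$
Since $I(U;Y_2)=\sum_j\epsilon_jI(U;D_j|G_j)$, inequalities (12) and (13) give
$$I(U;Y_2)\le r_2\Big(\theta+\frac2K+\frac{2\iota+6}{\log q}\sum_j\frac1{k_j}\Big).$$
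The lemma follows from $\sum_j1/k_j\le2K^{-3K}\le1/(6K)$. ∎

## APPENDIX D

**Proof of Theorems 3 and 5**

*Necessity.* Every channel has $\mathcal C_{IC}\subseteq\mathcal C_{CRC}$. Both regions have the height $C_2$ of Appendix B, because fixing $x_1$ achieves it and every CRC code has $I(M_2;Y_2^n|M_1)\le nC_2$. Theorems 1, 2 and 4 give the remaining inclusions. All the conditions pass to limits, since Box is continuous and, by (2), so is $\Phi$.

*Construction.* Assume (b), in the form belonging to either theorem. Let $\bar r\ge1$ bound all coordinates in $\mathcal C$. Choose finite $\eta/2$-dense subsets $\mathcal I_0,\mathcal R_0,\mathcal C_0$ of the three regions. Form blocks $\sigma=1,\dots,\nu$, with parameters $r^\sigma$, as follows.

- For each $r\in\mathcal I_0\cup\mathcal C_0$, take the algebraic block with parameter $r$.
- For each $r\in\mathcal R_0$, take a *plain* block with inputs $A,B\in\mathbb F_q$. Receiver $i$ gets a symbol with probability $r_i/\log q$, and gets $e$ otherwise. For Theorem 3, the symbols are $A$ at $RX_1$ and $B$ at $RX_2$. For Theorem 5, both symbols are $B$.

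Call block $\sigma$ *locked* if $r^\sigma\notin\mathcal I$. The primary input $X_1=(\sigma,A)$ names a block and an input to it. The cognitive input consists of a guess of $X_1$ and one input $B$ for every block.

If the named block is locked and the guess is wrong, both outputs are $e$, and we put $\Sigma=0$. Otherwise the outputs are those of the named block, and $\Sigma=\sigma$. We treat $\Sigma=0$ as a plain block with $r^0=(0,0)$. In Theorem 3 with $\mathcal I=\mathcal C$, no block is locked, so this is a Z channel.

Fix $K\ge\max(8,16\bar r/\eta)$. Below, $o(1)$ refers to $q\to\infty$ with $K$, $L$ and the list of parameters $r^\sigma$ fixed. It is uniform over input and auxiliary laws.

Each output differs from $e$ with probability at most $\epsilon=\bar r/\log q$. Conditioning on that event gives $I(\Sigma;Y_i|V)\le H_b(\epsilon)+\epsilon\log(\nu+1)$ for large $q$, where $H_b$ is binary entropy. Hence, for all $U,V$,

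$$I(U;Y_i|V)\le I(U;Y_i|V\Sigma)+o(1).\tag{14}$$

With $p_\sigma=\Pr(\Sigma=\sigma)$, this gives in particular

$$I(X;Y_i)\le\sum_\sigma p_\sigma r_i^\sigma+o(1).\tag{15}$$

*Inner approximations.* The blocks for $\mathcal I_0$ are unlocked. By Lemma 1, $\mathcal C_{IC}$ contains each point of $\mathcal I_0$ up to an error $2\bar r/K+o(1)$ in each coordinate. A cognitive transmitter can always guess $X_1$ correctly, so the same holds for $\mathcal C_{CRC}$ and $\mathcal C_0$.

In a plain block with parameter $r$, take $A,B$ independent and uniform, with a correct guess. For Theorem 3, set $U_2=B$, $S_{1a}=r_1$ and $S_2=r_2$, with all other auxiliaries constant and all other rates zero. This gives $r\in\mathcal R_{RTD}$. For Theorem 5, set $U=B$ and $V$ constant in (6). This gives $r\in\mathcal R_{Hod}$. Product laws give the same points in every extension.

*Outer approximation of $\mathcal C_{IC}$.* Every achievable IC pair satisfies $R_1\le I(X_1;Y_1|X_2)$ and $R_2\le I(X;Y_2)$ for some input law. Given that $\Sigma$ is a locked block, $X_2$ determines $X_1$. By (14) and (15), coordinatewise,
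$$R\le\sum_{\sigma\text{ unlocked}}p_\sigma r^\sigma+\sum_{\sigma\text{ locked}}p_\sigma(0,r_2^\sigma)+o(1).$$
All the vectors being averaged lie in $\mathcal I$, because $\mathcal I$ and $\mathcal C$ have the same height.

*Outer approximation of $\mathcal C_{CRC}$.* Let $\mu_1\ge\mu_2$; the other case is symmetric. By (10) and (14), it suffices to bound $\mu_1I(V;Y_1)+\mu_2I(X;Y_2|V)$ on each block separately. If $r^\sigma\in\mathcal C$, this is at most $\mu\cdot r^\sigma\le h_{\mathcal C}(\mu)$. Otherwise the block is a plain block of Theorem 5, and the expression equals
$$\frac{\mu_1r_1^\sigma I(V;B)+\mu_2r_2^\sigma H(B|V)}{\log q}\le\max(\mu_1r_1^\sigma,\mu_2r_2^\sigma)\le h_{\mathcal C}(\mu).$$
The last step uses $r^\sigma\in\mathrm{Box}(\mathcal C)$.

*Outer approximation of the rate regions.* By Theorem 4, it suffices to treat the $l$-letter extension of $\mathcal R_{Hod}$, for $l\le L$. Suppose that $lR$ satisfies (6) on $l$ channel uses, with auxiliaries $U_0,V_0$. By (15), $\max I(X;Y_2)\le\bar r+1$ for large $q$. Since $R_2\ge0$, (6-2) gives $I(U_0;X_1^l|V_0)\le l(\bar r+1)$.

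Let $t$ be uniform on $\{1,\dots,l\}$. Put $V=(V_0,t)$ and $U=(U_0,Y_2^{t-1})$, and let $X,Y_1,Y_2$ be the letters at time $t$. The chain rule and memorylessness give

$$R_1\le I(X;Y_1),\qquad R_2\le I(U;Y_2|V),\qquad R_1+R_2\le I(X;Y_1|V)+I(X;Y_2).\tag{16}$$

They also give $I(U;X_1|V)\le I(U_0;X_1^l|V_0)+I(X^l;Y_2^l|U_0V_0)\le2L(\bar r+1)$. Thus, for large $q$,
$$I(U;X_1|V\Sigma)\le2L(\bar r+1)+\log(\nu+1)\le\log q.$$

For each algebraic block $\sigma$, apply Lemma 2 given $V=v$ and $\Sigma=\sigma$. Let $\theta_\sigma$ be the average of the resulting $\theta$ over $v$, given $\Sigma=\sigma$. Define the vectors
$$\alpha=\sum_{\sigma\text{ algebraic}}p_\sigma\theta_\sigma r^\sigma,\qquad\beta=\sum_{\sigma\text{ algebraic}}p_\sigma(1-\theta_\sigma)r^\sigma,\qquad\omega=\sum_{\sigma\text{ plain}}p_\sigma r^\sigma.$$
By Lemma 2 and (14)–(16), each of the following holds up to an error $4\bar r/K+o(1)$:
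$$R_1\le\alpha_1+\beta_1+\omega_1,\qquad R_2\le\alpha_2+\omega_2,\qquad R_1+R_2\le\beta_1+\omega_1+\alpha_2+\beta_2+\omega_2.$$

Fix $\mu$ with $\mu_1+\mu_2=1$, and let $\lambda$ attain the minimum in (2). Add the three inequalities with the nonnegative weights $\mu_1-\lambda$, $\mu_2-\lambda$ and $\lambda$. Up to the same error,

$$\begin{aligned}\mu\cdot R&\le\big[(\mu_1-\lambda)\alpha_1+\mu_2\alpha_2\big]+\big[\mu_1\beta_1+\lambda\beta_2\big]+\mu\cdot\omega\\&\le\max\{h_{\mathcal C}(\mu_1-\lambda,\mu_2),\ h_{\mathcal C}(\mu_1,\lambda),\ h_{\mathcal R}(\mu)\}\\&=\max\{h_{\Phi(\mathcal C)}(\mu),\ h_{\mathcal R}(\mu)\}=h_{\mathcal R}(\mu).\end{aligned}$$

The second line holds because the coefficients defining $\alpha,\beta,\omega$ sum to one, the algebraic parameters lie in $\mathcal C$, and the plain parameters lie in $\mathcal R$.

Every approximation error above is at most $\eta/2+4\bar r/K+o(1)$, which is less than $\eta$ for large $q$. ∎
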